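# Sharp Averaging Performance of the Networked Visual Motion Observer for Static Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the networked visual motion observer of Hatanaka and Fujita estimates an average pose. We keep the model and hypotheses of their averaging theorem. Cameras and targets are static, the digraph is fixed, balanced and strongly connected, the target orientations lie within an angle $r<\pi/2$ of their Euclidean mean, and the initial estimates lie at angles less than $\pi/2$ from it. We first prove exponential convergence to a unique equilibrium in this region for all positive gains. We then prove that the worst-case averaging level of the orientation estimates is, up to absolute constants,
$$\Big(\frac{\kappa}{1+\kappa}\Big)^2\log^2\Big(2+\frac1{\kappa+\cos r}\Big),$$
where $\kappa$ is the ratio of the visual to the mutual feedback gain, divided by the algebraic connectivity. The orientation offset in the earlier bound therefore disappears. The sharp level over all admissible targets has order $\kappa^2\log^2(1/\kappa)$ as $\kappa\to0$. Finally, we give bounds with explicit constants, one of which equals the worst case in the limit $r\to0$.

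## I. Introduction

In a visual sensor network, several cameras observe a scene and exchange what they infer from it. Calibration and localization errors make the pose inferred for an object differ between cameras. Averaging the poses reduces the effect of such errors, but the orientations belong to $SO(3)$, where linear consensus is unavailable.

Hatanaka and Fujita [1] addressed this problem by coupling visual motion observers [2] through a pose synchronization law (see [3]). They measure performance by a *level*, the ultimate squared error from the average divided by its value without communication. Their Theorem 1 guarantees, for any $\epsilon\in(0,1)$, the position and orientation levels
$$1-(1-\epsilon)\big(1-\sqrt{kW}\big)^2,\qquad 1-(1-\epsilon)\big(\sqrt\beta-\sqrt{kW}\big)^2. \tag{1}$$
Here $k$ is the gain ratio, $W$ is a graph constant, and $\beta<1-2\sqrt{1-\cos r}$, with $r$ the largest angle from a target to the average. The two formulas require $kW\le1$ and $kW\le\beta$, respectively. Otherwise the guaranteed level is $1$.

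The orientation bound thus retains an offset as $k\to0$, and shows no benefit from communication when $\cos r\le3/4$. An offset also appears in the later extension to cameras that do not see the target [4].

The observer is related to decentralized gradient descent. For strongly convex Euclidean costs, a constant step size produces a bias of the order of the step size divided by the spectral gap, with constants depending on the costs [5], [6]. Strong coupling arguments [7] likewise suggest a level $O(k^2)$ for a fixed network and fixed targets. These results do not give a uniform level under the hypotheses of [1]. There, the local costs and the coupling potential need not be convex on the admissible region, and the Hessian of the averaging cost can degenerate as $r\to\pi/2$.

On manifolds, exact convergence has been obtained with diminishing steps or gradient tracking [8]–[10], and with discontinuous feedback on undirected trees [11]. Those methods change the update law. Stable phase locking in Kuramoto–Lohe models on Lie groups is established in [12] for sufficiently strong coupling.

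In this paper, we analyze the observer of [1] without changing its update law or the hypotheses of its averaging theorem. We first show that the orientation estimates converge exponentially to a unique equilibrium in the admissible region. The guaranteed rate does not depend on the graph or on the mutual feedback gain.

We next determine the worst-case orientation level up to absolute constants, for every gain and every $r<\pi/2$. The upper bound depends on the graph only through its algebraic connectivity. It contains a logarithmic factor that is absent for positions, and a family of growing networks shows that this factor is necessary.

We moreover derive explicit bounds that are strictly smaller than (1) whenever (1) applies. Moving targets and the imperfect visibility of [4] are not treated.

Several ideas in the proofs come from earlier work. Summing energy functions over a balanced graph is the method of [1], [3]. Our convergence proof is a matrix analogue of the Jäger–Kaul maximum principle for harmonic maps [13], and positive matrix maps were used for consensus in [14]. Obtaining exponential tails from a spectral gap goes back to Gromov and Milman [15], and we implement it by Stampacchia's truncation method. The main additional step is to show that disagreement among the cameras itself pulls their center toward the average. This compensates for the degenerating Hessian.

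The paper is organized as follows. Section II formulates the network, and Section III proves convergence. Section IV analyzes averaging performance. Section V compares the bounds with (1), and Section VI concludes. The longer proofs are in the appendices.

We finally fix some notation. For a matrix $A$, let $\operatorname{sym}A=(A+A^T)/2$ and $\operatorname{sk}A=(A-A^T)/2$. Its spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The rotation angle of $R\in SO(3)$ is $\theta(R)\in[0,\pi]$, and
$$\phi(R)=\tfrac12\|I-R\|_F^2=2(1-\cos\theta(R)).$$
A bar denotes an arithmetic mean over the cameras, and $x_+=\max\{x,0\}$. From Section II on, every constant hidden in $O(\cdot)$ is absolute.

## II. Preparation for the Analysis

### A. Networked Visual Motion Observer

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be a set of static cameras. Camera $i$ observes a target with pose $(p_i,Q_i)\in\mathbb R^3\times SO(3)$ and maintains an estimate $(x_i,R_i)$, both expressed in the world frame. As in the analysis of [1], the estimation error is taken to be reconstructed exactly from the image. The observer then reads [1, Appendices A and B]
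$$\dot x_i=k_e(p_i-x_i)+k_s\sum_{j\in\mathcal N_i}(x_j-x_i), \tag{2}$$
$$\dot R_i=R_i\Big(k_e\operatorname{sk}(R_i^TQ_i)+k_s\sum_{j\in\mathcal N_i}\operatorname{sk}(R_i^TR_j)\Big). \tag{3}$$
Here $k_e>0$ is the visual feedback gain, $k_s>0$ is the mutual feedback gain, and $\mathcal N_i$ is the neighbor set of camera $i$.

### B. Communication

Communication follows a digraph $G=(\mathcal V,\mathcal E)$, with $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. We write $\sum_{\mathcal E}$ for $\sum_i\sum_{j\in\mathcal N_i}$.

**Assumption 1.** $G$ is time-invariant, strongly connected and balanced.

Let $L$ be the Laplacian of $G$. The algebraic connectivity $\lambda>0$ is the second smallest eigenvalue of $\operatorname{sym}L$. For scalars, vectors or matrices $f_i$, with the Euclidean norm,
$$\frac12\sum_{\mathcal E}|f_i-f_j|^2\ge\lambda\sum_i|f_i-\bar f|^2. \tag{4}$$
We set
$$k=k_e/k_s,\qquad \kappa=k/\lambda .$$

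### C. Average on $SO(3)$ and $SE(3)$

The average position is $\bar p$. The average orientation is the Euclidean mean $R^*$, which minimizes $\sum_i\phi(R^TQ_i)$ over $SO(3)$ [16].

**Assumption 2.**

(i) The targets do not move.

(ii) The $p_i$ are not all equal, and the $Q_i$ are not all equal.

(iii) For some $r\in(0,\pi/2)$, we have $\theta(R^{*T}Q_i)\le r$ for all $i$.

(iv) $\theta(R^{*T}R_i(0))<\pi/2$ for all $i$.

The matrix $\operatorname{sym}R$ has eigenvalues $1,\cos\theta(R),\cos\theta(R)$. Thus (iii) and (iv) are exactly the positive definiteness hypotheses of [1, Theorem 1].

We rotate the world frame so that $R^*=I$. Stationarity of the mean gives
$$\sum_i\operatorname{sk}Q_i=0. \tag{5}$$
Conversely, if (5) holds and all $\theta(Q_i)<\pi/2$, then $\sum_iQ_i$ is symmetric positive definite and $I$ is the unique mean.

### D. Quaternion Representation

Let $e_0$ be the identity quaternion. We identify the rotations of angle less than $\pi/2$ with the cap
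$$\mathcal C=\{q=(q^0,\vec q\,)\in S^3:\ q^0>|\vec q\,|\}.$$
Any two points of $\mathcal C$ have positive inner product. If $q$ represents $R$, put
$$c(q)=2(q^0)^2-1=\cos\theta(R),\qquad s(q)=2q^0\vec q .$$
The vector $s(q)$ is the axial vector of $\operatorname{sk}R$ and has length $\sin\theta(R)$. We also define
$$\nu(q,q')=q'-\langle q,q'\rangle q,\qquad d(q,q')=|\nu(q,q')|.$$
Then $d(q,q')=\sin(\theta(R^TR')/2)=\|R-R'\|_F/\sqrt8$. In particular, $d$ is a metric and $\phi(R)=4d(q,e_0)^2$.

Let $q_i$ and $a_i$ represent $R_i$ and $Q_i$. Equation (5) says that $\sum_is(a_i)=0$, and (3) becomes
$$\dot q_i=k_e\langle q_i,a_i\rangle\nu(q_i,a_i)+k_s\sum_{j\in\mathcal N_i}\langle q_i,q_j\rangle\nu(q_i,q_j). \tag{6}$$

For a $C^1$ function $F$ on $\mathcal C$, we define its derivative along one feedback term, and the associated remainder, by
$$\partial F(q,q')=\langle q,q'\rangle\langle\nabla F(q),\nu(q,q')\rangle,\qquad \mathcal B_F(q,q')=F(q')-F(q)-\partial F(q,q').$$
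Writing $F'=F(q')$ and $F=F(q)$, we have, for every scalar $C^1$ function $\Phi$,
$$\mathcal B_{\Phi\circ F}=\big[\Phi(F')-\Phi(F)-\Phi'(F)(F'-F)\big]+\Phi'(F)\mathcal B_F. \tag{7}$$
If $F(q)=q^TAq$ with $A$ symmetric, substituting $q'=\langle q,q'\rangle q+\nu$ gives
$$\partial F=2\langle q,q'\rangle\big(q'^TAq-\langle q,q'\rangle q^TAq\big),\qquad \mathcal B_F=\nu^TA\nu-|\nu|^2q^TAq. \tag{8}$$
Take $A=I-zz^T$ for a unit vector $z$. Since $\nu\perp q$,
$$|\langle\nu,z\rangle|\le|\nu|\,d(q,z),\qquad \mathcal B_{d(\cdot,z)^2}\ge\big(1-2d(q,z)^2\big)|\nu|^2. \tag{9}$$
The second inequality is the quaternion form of the trace inequality of [3] used in [1, Appendix A]. For $z=e_0$ it reads
$$\partial c(q,q')\ge c(q')-c(q)+2c(q)|\nu|^2. \tag{10}$$

## III. Convergence Analysis

The analysis in [1] shows that the estimates enter a neighborhood of the average. We first show that they converge.

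**Theorem 1.** Under Assumptions 1 and 2, the following hold for all $k_e,k_s>0$.

(i) Two solutions $(R_i)$ and $(\tilde R_i)$ of (3), whose initial angles from $R^*$ are at most $r_0<\pi/2$, remain in $\mathcal C^n$ and satisfy
$$\max_i\|R_i(t)-\tilde R_i(t)\|\le\frac{e^{-k_et\cos r}}{\cos r_0}\max_i\|R_i(0)-\tilde R_i(0)\|. \tag{11}$$

(ii) System (3) has exactly one equilibrium in $\mathcal C^n$, and it attracts every solution starting in $\mathcal C^n$ exponentially. Its angles from $R^*$ are at most $r$. It depends on the gains only through $k$, and it is continuous in $k$.

*Proof.* See Appendix A. ∎

The angle between neighboring estimates may be arbitrarily close to $\pi$ in this theorem, so the coupling potential need not be convex along the solutions. The linear system (2) also converges exponentially, because $\operatorname{sym}(k_eI+k_sL)\succeq k_eI$.

## IV. Averaging Performance Analysis

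### A. Definition of Averaging Performance

We use the error functions and normalizations of [1]:
$$U_p=\tfrac12\sum_i|x_i-\bar p|^2,\quad \rho_p=\tfrac12\sum_i|p_i-\bar p|^2,\quad U_R=\sum_i\phi(R_i),\quad \rho_R=\sum_i\phi(Q_i).$$

**Definition 1** ([1]). The orientation estimates achieve $\varepsilon$-level averaging performance if $U_R(t)\le\varepsilon\rho_R$ for all sufficiently large $t$. For positions, use $U_p$ and $\rho_p$.

By Section III, the limits
$$\varepsilon_p^\infty=\lim_{t\to\infty}U_p(t)/\rho_p,\qquad \varepsilon_R^\infty=\lim_{t\to\infty}U_R(t)/\rho_R$$
exist and are the same for all admissible initial estimates. Every level above the limit is achieved, and no level below it is.

**Definition 2.** The worst-case level $\varepsilon_R^{\rm wc}(\kappa,r)$ is the supremum of $\varepsilon_R^\infty$ over all $n$, graphs, gains and targets that satisfy Assumptions 1 and 2 with the given $\kappa$ and $r$.

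### B. Auxiliary Results

Throughout this subsection, Assumptions 1 and 2 hold and $(R_i)$, or equivalently $(q_i)$, is the equilibrium of Theorem 1. We abbreviate $U=U_R$ and $\rho=\rho_R$, and note that $\rho<2n$. Put
$$\nu_{ij}=\nu(q_i,q_j),\qquad \mathcal D=\sum_{\mathcal E}|\nu_{ij}|^2,\qquad V=\frac12\sum_i\|R_i-\bar R\|_F^2\le U,$$
$$\ell=\log\Big(2+\frac1{\kappa+\cos r}\Big).$$

**Lemma 1.** Every $C^1$ function $F$ on $\mathcal C$ satisfies
$$\sum_{\mathcal E}\mathcal B_F(q_i,q_j)=k\sum_i\partial F(q_i,a_i).$$

*Proof.* At equilibrium, (6) gives $k\,\partial F(q_i,a_i)+\sum_{j\in\mathcal N_i}\partial F(q_i,q_j)=0$. Sum over $i$. Since $G$ is balanced, $\sum_{\mathcal E}(F(q_j)-F(q_i))=0$. ∎

The factor $1-2d(q,z)^2$ in (9) vanishes at angle $\pi/2$, and it is this factor that [1] bounds below by $\beta$. The barrier $\Lambda=-\log c$ removes it.

**Lemma 2.** For $q,q'\in\mathcal C$,
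$$\mathcal B_\Lambda(q,q')\ge2d(q,q')^2,\qquad \partial\Lambda(q,q')\le\langle s(q),s(q')\rangle-2c(q')(1-c(q))\le1. \tag{12}$$
At equilibrium,
$$\lambda V+kU\cos r\le2\mathcal D+kU\cos r\le k\sqrt{V\rho}, \tag{13}$$
$$V\le\frac{\kappa^2\rho}{(1+\kappa\cos r)^2},\qquad \mathcal D\le\frac{k\rho}2\min\{1,\kappa\},\qquad U\le\rho\min\Big\{1,\frac{\kappa}{4\cos r}\Big\}. \tag{14}$$

*Proof.* See Appendix B. ∎

Lemma 2 controls disagreement uniformly in $r$. It remains to locate the center of the estimates. Define
$$z=\bar q/|\bar q|,\qquad \xi_i=q_i-\langle q_i,z\rangle z,\qquad d_i=|\xi_i|=d(q_i,z),\qquad S=\sum_id_i^2 .$$
The cone over $\mathcal C$ is convex, so $z\in\mathcal C$. Let $\eta$ be the rotation angle of $z$.

The vector $\xi_i$ is the projection of $q_i-\bar q$ onto $z^\perp$, so $\sum_i\xi_i=0$. Also $|q_i-q_j|^2\le2|\nu_{ij}|^2$, since $\langle q_i,q_j\rangle>0$. Hence (4) and (14) give
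$$S\le\mathcal D/\lambda\le\kappa^2\rho/2\le\kappa^2n,\qquad kS\le\kappa\mathcal D. \tag{15}$$

The next lemma shows that estimates far from $z$ contribute little in comparison with $\mathcal D$.

**Lemma 3.** If $\eta\le\pi/12$, then
$$T:=\sum_{\mathcal E}d_i|\nu_{ij}|^2\le194\kappa\mathcal D,\qquad k\sum_i\big(d_i-(\ell+3)\kappa\big)_+\le(65\kappa+\cos r)\mathcal D. \tag{16}$$

*Proof.* See Appendix C. ∎

**Lemma 4.** There is an absolute constant $C_0$ with the following property. If $\eta\le\pi/12$, then $\eta\le C_0\kappa\ell$. If in addition $\rho\le n/2$, then $\eta\le C_0\kappa\sqrt{\rho/n}$.

*Proof.* See Appendix D. ∎

For small $\kappa$, the condition $\eta\le\pi/12$ will follow from the continuity in Theorem 1.

### C. Averaging Performance

We can now state the main result.

**Theorem 2.** There are absolute constants $C_1,C_2>0$ such that, for all $\kappa>0$ and $r\in(0,\pi/2)$, the worst-case level under Assumptions 1 and 2 satisfies
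$$C_1\le\frac{\varepsilon_R^{\rm wc}(\kappa,r)}{\big(\frac{\kappa}{1+\kappa}\big)^2\log^2\big(2+\frac1{\kappa+\cos r}\big)}\le C_2 .$$
The lower bound already holds for undirected graphs and target orientations with a common rotation axis.

*Proof.* See Appendix E. ∎

For fixed $r$, the worst-case level has order $\kappa^2$ as $\kappa\to0$. Its supremum over $r<\pi/2$ has order $\kappa^2\log^2(1/\kappa)$. Any positive level can therefore be reached with a gain ratio chosen from $\lambda$ and that level alone, without knowing $r$.

We have not optimized $C_1$ and $C_2$. For numerical use, we give explicit bounds.

**Theorem 3.** Under Assumptions 1 and 2, for all positive gains,
$$\varepsilon_p^\infty\le\Big(\frac\kappa{1+\kappa}\Big)^2,\qquad \varepsilon_R^\infty\le\min\Big\{1,\frac\kappa{4\cos r}\Big\}. \tag{17}$$
On every connected undirected graph, the position bound is attained by suitable targets. If $r\le1/2$, then also
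$$\varepsilon_R^\infty\le\frac1{1-r^2/4-9r^4}\Big(\frac\kappa{1+\kappa\cos r}\Big)^2. \tag{18}$$
Moreover, $\lim_{r\to0}\varepsilon_R^{\rm wc}(\kappa,r)=(\kappa/(1+\kappa))^2$ for every $\kappa>0$.

*Proof.* See Appendix F. ∎

The position bound is a standard linear resolvent estimate, included for comparison. Up to constants, the squared logarithm is the whole difference between the worst cases for orientations and positions.

## V. Comparison with the Earlier Bounds

The spanning tree argument in [1, Appendix D] provides a node $j^*$ such that
$$\sum_i|f_i-f_{j^*}|^2\le W\sum_{\mathcal E}|f_i-f_j|^2\quad\text{for all }f.$$
It follows that $\lambda\ge1/(2W)$, and hence $\kappa\le2kW$.

Whenever a formula in (1) applies, its value is at least $1-(1-\sqrt{kW})^2\ge\sqrt{kW}$. The orientation formula also requires $\cos r>3/4$, where $r$ is the largest target angle. In these ranges, (17) gives $\varepsilon_p^\infty\le\kappa/4\le kW/2$ and $\varepsilon_R^\infty\le2kW/3$. Both bounds are strictly smaller than (1).

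The example in [1, Section VI] has $W=1$ and a reported value $\beta\approx0.86$, which permits $r=0.11$. Evaluating (17) and (18) with $\kappa\le2k$ gives the following guarantees.

| $k$ | Position level in [1] | Theorem 3 | Orientation level in [1] | Theorem 3 |
|---|---|---|---|---|
| $10$ | $1$ | $0.91$ | $1$ | $0.93$ |
| $0.01$ | $0.19$ | $3.9\times10^{-4}$ | $0.31$ | $3.9\times10^{-4}$ |

## VI. Conclusions

Under the hypotheses of the averaging theorem in [1], we have shown that the networked visual motion observer converges exponentially for all positive gains. We have determined its worst-case orientation level up to absolute constants, and exactly in the limit of closely grouped targets. The level tends to zero with $\kappa$, uniformly over all admissible networks and static targets. A similarly sharp description for moving targets or partial visibility is left for future work.

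## Appendix A. Proof of Theorem 1

*Invariance.* As long as $\min_ic(q_i)>0$, equations (6) and (10) show that every minimizing index satisfies
$$\tfrac{d}{dt}c(q_i)\ge k_e\big(\cos r-c(q_i)\big).$$
Hence all angles remain at most $\max\{r,r_0\}<\pi/2$.

*Comparison of two solutions.* Put $B_i=k_eQ_i+k_s\sum_{j\in\mathcal N_i}R_j$, so that $\dot R_i=\frac12(B_i-R_iB_i^TR_i)$. Define $\tilde B_i$ in the same way, and let
$$D_i=R_i-\tilde R_i,\quad H_i=\operatorname{sym}R_i,\quad \tilde H_i=\operatorname{sym}\tilde R_i,\quad A_i=\tfrac12R_iB_i^T,\quad \tilde A_i=\tfrac12\tilde R_i^T\tilde B_i .$$
Expanding the products gives
$$\begin{aligned}
\dot D_i+A_iD_i+D_i\tilde A_i^T&=\frac{k_s}2\sum_{j\in\mathcal N_i}\big(D_j-R_iD_j^T\tilde R_i\big),\\
\dot H_i+A_iH_i+H_iA_i^T&=\tfrac12\big(\operatorname{sym}B_i+R_i(\operatorname{sym}B_i)R_i^T\big),\\
\dot{\tilde H}_i+\tilde A_i\tilde H_i+\tilde H_i\tilde A_i^T&=\tfrac12\big(\operatorname{sym}\tilde B_i+\tilde R_i^T(\operatorname{sym}\tilde B_i)\tilde R_i\big).
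\end{aligned}$$
Let $m(t)$ be the right-hand side of (11), and set
$$Y_i=\begin{pmatrix}mH_i&D_i\\D_i^T&m\tilde H_i\end{pmatrix},\quad \mathcal A_i=\operatorname{diag}(A_i,\tilde A_i),\quad P_{ij}=\operatorname{diag}(R_iR_j^T,\ \tilde R_i^T\tilde R_j).$$
The choice of $m(0)$ gives $Y_i(0)\succeq0$. A rotation commutes with its symmetric part, and $R_j^TD_j\tilde R_j^T=-D_j^T$. The three equations therefore combine into
$$\dot Y_i+\mathcal A_iY_i+Y_i\mathcal A_i^T=\frac{k_s}2\sum_{j\in\mathcal N_i}\big(Y_j+P_{ij}Y_jP_{ij}^T\big)+k_em\,Z_i, \tag{19}$$
where, with $K_i=\operatorname{sym}Q_i$,
$$Z_i=\operatorname{diag}\Big(\tfrac12(K_i+R_iK_iR_i^T)-H_i\cos r,\ \ \tfrac12(K_i+\tilde R_i^TK_i\tilde R_i)-\tilde H_i\cos r\Big).$$
Since $K_i\succeq(\cos r)I$ and $H_i,\tilde H_i\preceq I$, we have $Z_i\succeq0$.

Regard (19) as a linear system for $(Y_i)$ with given continuous coefficients. The equation $\dot Y+\mathcal A_iY+Y\mathcal A_i^T=0$ evolves by congruences. Every Picard iterate of the variation-of-constants form of (19), started from zero, is therefore positive semidefinite, and so is the limit $Y_i(t)$. The diagonal blocks of $Y_i(t)$ are at most $m(t)I$, so $\|D_i(t)\|\le m(t)$. This proves (i).

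*The equilibrium.* The solution with all $R_i(0)=I$ keeps its angles at most $r$. Applying (11) to this solution and its time shifts shows that it is Cauchy as $t\to\infty$. Its limit is an equilibrium with angles at most $r$. Uniqueness and exponential attraction follow from (11).

The equilibrium equations involve the gains only through $k$. If $k_m\to k>0$, the corresponding equilibria lie in a fixed compact subset of $\mathcal C^n$, and every accumulation point is an equilibrium for $k$. Uniqueness gives continuity. ∎

## Appendix B. Proof of Lemma 2

Write $c=c(q)$ and $c'=c(q')$. From (10),
$$\partial\Lambda=-\frac{\partial c}{c}\le1-\frac{c'}c-2|\nu|^2 .$$
Thus $\mathcal B_\Lambda\ge c'/c-1-\log(c'/c)+2|\nu|^2\ge2|\nu|^2$.

Next, $(q^0)^2=(1+c)/2$ and $|\vec q\,|^2=(1-c)/2$. The Cauchy–Schwarz inequality gives
$$2\langle q,q'\rangle^2\le\tfrac12(1+c)(1+c')+\langle s(q),s(q')\rangle+\tfrac12(1-c)(1-c').$$
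Equivalently, $1-2|\nu|^2\le cc'+\langle s(q),s(q')\rangle$. Hence $\partial\Lambda\le\langle s(q),s(q')\rangle-c'(1/c-c)$. Since $1/c-c\ge2(1-c)$, this proves (12).

Let $s_i=s(q_i)$. Lemma 1 with $F=\Lambda$, together with $\sum_is(a_i)=0$, yields
$$2\mathcal D+kU\cos r\le k\sum_i\langle s_i-\bar s,s(a_i)\rangle\le k\sqrt{V\rho}.$$
Here we used $\sum_i|s_i-\bar s|^2\le V$ and $\sum_i|s(a_i)|^2\le\rho$. Applying (4) to the matrices $R_i$ gives $2\mathcal D\ge\lambda V$. This proves (13).

By (9), $F=d(\cdot,e_0)^2$ has $\mathcal B_F\ge0$ on $\mathcal C\times\mathcal C$. Lemma 1 then gives
$$0\le\sum_i\partial F(q_i,a_i)\le\sum_i\big(F(a_i)-F(q_i)\big).$$
Thus $U\le\rho$, which is the level-one bound of [1, Lemma 2].

The bound on $V$ in (14) follows from (13) and $U\ge V$. The bound on $\mathcal D$ follows from (13) and $V\le\rho\min\{1,\kappa^2\}$. Finally, $U\cos r\le\sqrt{V\rho}-V/\kappa\le\kappa\rho/4$. ∎

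## Appendix C. Proof of Lemma 3

*Step 1: cameras far from $z$.* Call $i$ far if $d_i\ge1/2$. The angle between $q_i$ and $z$ is then at least $\pi/3$, so $\theta(R_i)\ge\pi/4$. Let
$$\mathcal D_{\rm far}=\sum_{i\text{ far}}\ \sum_{j\in\mathcal N_i}|\nu_{ij}|^2.$$
Choose a convex $C^1$ function $\Psi$ with $\Psi'=0$ up to $-\log\cos(\pi/6)$ and $\Psi'=1$ from $-\log\cos(\pi/4)$ on. Lemma 1 for $\Psi\circ\Lambda$, with (7) and (12), gives
$$2\mathcal D_{\rm far}\le k\,\#\{i:\theta(R_i)>\pi/6\}.$$
Each counted camera has $d_i>\sin(\pi/24)>1/8$. By (15),
$$\mathcal D_{\rm far}\le32kS\le32\kappa\mathcal D .$$

*Step 2: truncation.* For $t>0$, let $\Phi_t(x)=(\sqrt x-t)_+^2$ and $F_t=\Phi_t(d(\cdot,z)^2)$. Put
$$f_i=(d_i-t)_+,\qquad w_i=\Phi_t'(d_i^2)=(1-t/d_i)_+,$$
with $w_i=0$ if $d_i=0$. For the pair $(q_i,q_j)$, the bracket in (7) is at least $(1-w_i)(f_j-f_i)^2$. Indeed:

- If $d_i\le t$, it equals $f_j^2$.
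- If $d_i>t$ and $d_j\ge t$, it equals $(t/d_i)(d_j-d_i)^2$.
- If $d_i>t>d_j$, it is at least its value at $d_j=t$, namely $(t/d_i)f_i^2$.

By (9), the other term in (7) is at least $w_i(1-2d_i^2)|\nu_{ij}|^2$. This is at least $\frac12w_i|\nu_{ij}|^2$ if $i$ is not far, and at least $(\frac12w_i-\frac32)|\nu_{ij}|^2$ if $i$ is far.

For the visual feedback term, write $\nu=\nu(q_i,a_i)$. By (9) and $2\langle q_i,a_i\rangle|\nu|\le1$,
$$\partial F_t(q_i,a_i)=-2w_i\langle q_i,a_i\rangle\langle q_i,z\rangle\langle\nu,z\rangle\le w_id_i=f_i .$$
Lemma 1 and Step 1 now give
$$\sum_{\mathcal E}\Big[(1-w_i)(f_j-f_i)^2+\tfrac12w_i|\nu_{ij}|^2\Big]\le k\sum_if_i+48\kappa\mathcal D. \tag{20}$$
Drop the first term and integrate over $t\in(0,1)$. Since $\int_0^1 w_i\,dt=d_i/2$ and $\int_0^1 f_i\,dt=d_i^2/2$, we obtain $T/4\le kS/2+48\kappa\mathcal D$. By (15), $T\le194\kappa\mathcal D$.

*Step 3: the tail.* Let $M(t)=\sum_if_i^2$, so that $M'(t)=-2\sum_if_i$. For $t\ge2\kappa$, (15) shows that at most $n/4$ of the $f_i$ are nonzero. The Cauchy–Schwarz inequality then gives $\sum_i(f_i-\bar f)^2\ge\frac34M(t)$.

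Since $|f_j-f_i|\le|\nu_{ij}|$, the left-hand side of (20) is at least $\frac12\sum_{\mathcal E}(f_j-f_i)^2\ge\frac34\lambda M(t)$. Using $M'\le0$, we get
$$M(t)\le-\kappa M'(t)+64\kappa\mathcal D/\lambda\qquad(t\ge2\kappa).$$
As $M(2\kappa)\le S\le\mathcal D/\lambda$, integration yields
$$\lambda M((\ell+2)\kappa)\le(e^{-\ell}+64\kappa)\mathcal D .$$
The second inequality in (16) follows from $(x-\kappa)_+\le(x_+)^2/\kappa$ and $e^{-\ell}\le\kappa+\cos r$. ∎

## Appendix D. Proof of Lemma 4

*Step 1: coordinates.* Choose a unit vector $v\perp e_0$ with
$$z=\cos(\eta/2)e_0+\sin(\eta/2)v,\qquad\text{and put}\qquad h=\sin(\eta/2)e_0-\cos(\eta/2)v .$$
Then $z,h$ form an orthonormal basis of $\operatorname{span}(e_0,v)$. A superscript $\perp$ denotes projection onto the orthogonal complement of this plane. Define
$$\alpha_i=\langle a_i,z\rangle,\qquad b_i=\langle a_i,h\rangle,\qquad u_i=\langle\xi_i,h\rangle,\qquad \tau_i=2\alpha_ib_i,$$
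$$g_i=\langle a_i,e_0\rangle^2-\langle a_i,v\rangle^2,\qquad \sigma_i=2\langle a_i,e_0\rangle\langle a_i,v\rangle,\qquad \Gamma=\sum_ig_i .$$
Since $g_i=c(a_i)+|a_i^\perp|^2$,
$$g_i\ge c(a_i)\ge\cos r,\qquad |a_i^\perp|^2\le g_i. \tag{21}$$
The double-angle formulas give $\tau_i=g_i\sin\eta-\sigma_i\cos\eta$ and $\alpha_i^2-b_i^2=g_i\cos\eta+\sigma_i\sin\eta$. By (5), $\sum_i\sigma_i=0$. Therefore
$$\sum_i\tau_i=\Gamma\sin\eta,\qquad (\alpha_i^2-b_i^2)\cos\eta=g_i-\tau_i\sin\eta. \tag{22}$$

*Step 2: three identities.* Substitute $q_i=z+u_ih+\xi_i^\perp+O(d_i^2)$ into (8), and use $|\langle\nu_{ij},z\rangle|\le d_i|\nu_{ij}|$. This gives the following table.

| $F(q)$ | $\partial F(q_i,a_i)$, up to $O(d_i^2)$ | $\mathcal B_F(q_i,q_j)$, up to $O(d_i\lvert\nu_{ij}\rvert^2)$ |
|---|---|---|
| $2\langle q,z\rangle\langle q,h\rangle$ | $\tau_i-2(\alpha_i^2-b_i^2)u_i+2b_i\langle a_i^\perp,\xi_i^\perp\rangle$ | $0$ |
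| $\langle q,h\rangle^2$ | $\tau_iu_i$ | $\langle\nu_{ij},h\rangle^2$ |
| $\lvert q^\perp\rvert^2$ | $2\alpha_i\langle a_i^\perp,\xi_i^\perp\rangle$ | $\lvert\nu_{ij}^\perp\rvert^2$ |

Let $\mathcal D_h=\sum_{\mathcal E}\langle\nu_{ij},h\rangle^2$ and $\mathcal D_\perp=\sum_{\mathcal E}|\nu_{ij}^\perp|^2$. Apply Lemma 1 to each row. By (15) and (16), the errors sum to $O(kS+T)=O(\kappa\mathcal D)$. Thus
$$k\Gamma\sin\eta=2k\sum_i(\alpha_i^2-b_i^2)u_i-2k\sum_ib_i\langle a_i^\perp,\xi_i^\perp\rangle+O(\kappa\mathcal D), \tag{23}$$
$$k\sum_i\tau_iu_i=\mathcal D_h+O(\kappa\mathcal D), \tag{24}$$
$$\mathcal D_\perp=2k\sum_i\alpha_i\langle a_i^\perp,\xi_i^\perp\rangle+O(\kappa\mathcal D). \tag{25}$$
Moreover, $0\le\mathcal D-\mathcal D_h-\mathcal D_\perp=\sum_{\mathcal E}\langle\nu_{ij},z\rangle^2\le T$.

*Step 3: the transverse terms.* Put $X^2=\sum_i|\xi_i^\perp|^2$ and $E=k\Gamma+\mathcal D>0$. We have $\sum_i\xi_i^\perp=0$ and
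$$\xi_j^\perp-\xi_i^\perp=\nu_{ij}^\perp-(1-\langle q_i,q_j\rangle)\xi_i^\perp,\qquad 0\le1-\langle q_i,q_j\rangle\le|\nu_{ij}|^2 .$$
Hence (4), (21) and (25) give
$$\lambda X^2\le\mathcal D_\perp+T\le2k\sqrt\Gamma X+O(\kappa\mathcal D).$$
Since $2k\sqrt\Gamma X\le\frac12\lambda X^2+2\kappa k\Gamma$, each of $\lambda X^2$, $k\sqrt\Gamma X$ and $\mathcal D_\perp$ is $O(\kappa E)$. It follows that the transverse term in (23) is $O(\kappa E)$, and that (24) becomes
$$k\sum_i\tau_iu_i=\mathcal D+O(\kappa E).$$

*Step 4: the center.* Multiply (23) by $\cos\eta$, and use (22) and Step 3. The result is
$$k\Gamma\sin\eta\cos\eta+2\mathcal D\sin\eta=2k\sum_ig_iu_i+O(\kappa E). \tag{26}$$
The term $2\mathcal D\sin\eta$ is the restoring effect of disagreement mentioned in Section I. For $\eta\le\pi/12$, the left-hand side of (26) is at least $\eta E/2$.

Since $0<g_i\le1$ and $|u_i|\le d_i$, Lemma 3 gives
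$$k\sum_ig_iu_i\le(\ell+3)\kappa k\Gamma+(65\kappa+\cos r)\mathcal D .$$
By (14) and (21), $\mathcal D\cos r\le k\kappa n\cos r\le\kappa k\Gamma$. As $\ell\ge\log2$, the right-hand side of (26) is at most an absolute constant times $\kappa\ell E$. Dividing by $E$ proves the first claim.

If $\rho\le n/2$, then $\Gamma\ge\sum_ic(a_i)=n-\rho/2\ge3n/4$. By (14) and (15), the right-hand side of (23) is
$$O\big(k\sqrt{nS}+\kappa\mathcal D\big)=O\big(k\kappa\sqrt{n\rho}\big).$$
Hence $\eta=O(\kappa\sqrt{\rho/n})$. ∎

## Appendix E. Proof of Theorem 2

### Upper bound

Choose an absolute $\kappa_0\in(0,1)$ such that $C_0\kappa\log(2+1/\kappa)<\pi/12$ for all $\kappa\le\kappa_0$. For $\kappa>\kappa_0$, the bound follows from $U\le\rho$ and $\ell\ge\log2$.

Now fix the graph and the targets, and let $k$ vary in $(0,\kappa_0\lambda]$. The angle $\eta$ is continuous in $k$ by Theorem 1, and it tends to zero with $k$ by (14). By Lemma 4 and the choice of $\kappa_0$, it never equals $\pi/12$. Thus $\eta<\pi/12$ on the whole interval, and Lemma 4 applies there.

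The triangle inequality and (15) give
$$U=4\sum_id(q_i,e_0)^2\le8S+8n\sin^2(\eta/2)\le4\kappa^2\rho+2n\eta^2 .$$
If $\rho>n/2$, we use $\eta\le C_0\kappa\ell$. Otherwise we use $\eta\le C_0\kappa\sqrt{\rho/n}$. In both cases $U=O(\kappa^2\ell^2\rho)$, as required.

### Lower bound

When all targets and estimates are rotations about one axis, with signed angles $\gamma_i$ and $\vartheta_i$, equation (3) reduces to
$$\dot\vartheta_i=k_e\sin(\gamma_i-\vartheta_i)+k_s\sum_{j\in\mathcal N_i}\sin(\vartheta_j-\vartheta_i). \tag{27}$$
By Theorem 1, the equilibrium is the limit of the solution of (27) that starts at zero.

*Two cameras.* Take two mutually adjacent cameras, so that $\lambda=2$, with target angles $\pm\gamma$, where $0<\gamma\le r$. The equilibrium angles $\pm\vartheta$ satisfy $|\vartheta|\le\gamma$ and $k\sin(\gamma-\vartheta)=\sin2\vartheta$. As $\gamma\to0$, we get $\vartheta/\gamma\to k/(k+2)$. Therefore
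$$\varepsilon_R^{\rm wc}(\kappa,r)\ge\Big(\frac\kappa{1+\kappa}\Big)^2. \tag{28}$$
This proves the lower bound whenever $\delta:=\kappa+\cos r$ exceeds a fixed positive constant. From now on, $\delta$ is smaller than a sufficiently small absolute constant.

*The network.* Let $J=\lfloor\frac12\log_2(1/\delta)\rfloor$, and take a complete binary tree with layers $0,\dots,J$. Add a layer $J+1$ of $n_c=2^{J+1}-2$ nodes, each adjacent to every leaf. All edges are undirected, and $n=2n_c+1\le4\delta^{-1/2}$.

We claim that $1/6\le\lambda\le3$. The upper bound follows by applying (4) to the indicator of the root. For the lower bound, shift a given $f$ to have mean zero on the added layer. The edges meeting that layer contribute
$$n_c\sum_{\text{leaves}}f_i^2+2^J\sum_{\text{added}}f_i^2$$
to $f^TLf$. A tree edge with parent value $x$ and child value $y$ contributes
$$(x-y)^2\ge(1-1/\sqrt2)x^2+(1-\sqrt2)y^2.$$
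After summation, every $f_i^2$ has coefficient at least $3-2\sqrt2>1/6$, which proves the claim. We choose $k=\kappa\lambda$, so that $\kappa/6\le k\le3\delta$.

*The targets.* Assign the target angle $\gamma_0=0$ to the root, $\gamma_m=r$ to the layers $1\le m\le J$, and $\gamma_{J+1}=-r$ to the added layer. The angles $r$ and $-r$ occur equally often. Hence (5) holds and the mean is $I$.

Equation (27) preserves equality of the angles within each layer. Let $\vartheta_m$ be the equilibrium angle on layer $m$. Summing the equilibrium equations over layers $0,\dots,m$ gives
$$N_m\sin(\vartheta_m-\vartheta_{m+1})=k\sum_{l=0}^m2^l\sin(\gamma_l-\vartheta_l),\qquad0\le m\le J, \tag{29}$$
where $N_m=2^{m+1}$ for $m<J$ and $N_J=2^Jn_c\ge2^{J+1}$. Thus $|\sin(\vartheta_m-\vartheta_{m+1})|\le k<1$.

The same estimate holds for every smaller gain ratio with this graph and these targets. The angles are continuous in that ratio and tend to zero with it, by Theorem 1 and (14). Their successive differences therefore never reach $\pm\pi/2$, and
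$$|\vartheta_m-\vartheta_{m+1}|\le\arcsin k\le2k. \tag{30}$$

*Displacement of the added layer.* Suppose, for a contradiction, that $|\vartheta_{J+1}|<kJ/10$. By (30),
$$\Theta:=\max_m|\vartheta_m|\le3kJ\le9\delta J.$$
Summing the equilibrium equations over all nodes $i$, and using $\sum_i\sin\gamma_i=0$, gives
$$\sin\vartheta_0=\sum_i\sin\gamma_i\,(\cos\vartheta_i-1)-\cos r\sum_{i\ne\text{root}}\sin\vartheta_i .$$
Consequently,
$$|\sin\vartheta_0|\le n\Theta(\Theta+\cos r)\le120\,kJ^2\delta^{1/2}.$$
For sufficiently small $\delta$, we therefore have $|\vartheta_0|\le k\le1/2$. We also have $\sin(r-\vartheta_l)\ge1/2$ for $1\le l\le J$, since $r\to\pi/2$ and $\Theta\to0$ as $\delta\to0$.

For $1\le m<J$, the sum in (29) is then at least $2^m-1-k\ge2^{m+1}/8$. Hence $\vartheta_m-\vartheta_{m+1}\ge k/8$. Using (30) for the two remaining differences, we obtain
$$\vartheta_{J+1}\le5k-(J-1)k/8\le-kJ/10$$
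once $J\ge205$. This is a contradiction.

Thus $|\vartheta_{J+1}|\ge kJ/10\ge\kappa J/60$. Since $U\ge n_c\vartheta_{J+1}^2/2$ and $\rho\le2n\le6n_c$,
$$\varepsilon_R^\infty\ge\frac1{12}\Big(\frac{\kappa J}{60}\Big)^2 .$$
For small $\delta$, $J$ is at least an absolute multiple of $\ell=\log(2+1/\delta)$. This completes the proof. ∎

## Appendix F. Proof of Theorem 3

*Positions.* Consider one spatial coordinate at equilibrium. Let $y$ and $y^0$ have entries $x_i-\bar p$ and $p_i-\bar p$. Then $(kI+L)y=ky^0$. Since $G$ is balanced, $y$ has mean zero, and
$$(k+\lambda)|y|^2\le y^T(kI+L)y\le k|y||y^0| .$$
This gives the position bound. Equality holds if $L$ is symmetric and each nonzero $y^0$ is an eigenvector for $\lambda$.

*Orientations.* The orientation bound in (17) is part of (14). To prove (18), choose a unit vector $v\in\mathbb R^3$ with $\langle\bar s,v\rangle=|\bar s|$, where $s_i=s(q_i)$. Regard $v$ as a quaternion orthogonal to $e_0$, and let
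$$F(q)=\langle s(q),v\rangle=2\langle q,e_0\rangle\langle q,v\rangle.$$
By (8) and (9), $|\mathcal B_F(q,q')|\le4d(q,e_0)\,d(q,q')^2$. Lemma 1 and (5) give
$$kn|\bar s|=-\sum_{\mathcal E}\mathcal B_F(q_i,q_j)-k\sum_i\mathcal B_F(q_i,a_i).$$
By Theorem 1, $d(q_i,e_0)\le r/2$ and $d(q_i,a_i)\le r$. Furthermore, $\sum_id(q_i,e_0)\le\frac12\sqrt{nU}$. From (13) and $\rho\le nr^2$, we get $\mathcal D\le\frac12kr\sqrt{nU}$. Therefore
$$kn|\bar s|\le2r\mathcal D+2kr^2\sqrt{nU}\le3kr^2\sqrt{nU}.$$

Since $\|I-\operatorname{sym}R_i\|_F=\phi(R_i)/\sqrt2$, we have $\|I-\operatorname{sym}\bar R\|_F\le U/(\sqrt2\,n)$. Using $U\le nr^2$, we conclude that
$$U=V+n|\bar s|^2+\frac n2\|I-\operatorname{sym}\bar R\|_F^2\le V+\Big(9r^4+\frac{r^2}4\Big)U .$$
For $r\le1/2$, the coefficient in parentheses is at most $5/8$. The bound on $V$ in (14) now gives (18). Combining (18) with (28) proves the limit as $r\to0$. ∎
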